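\documentclass[journal]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Ne}{\mathcal{N}}
\newcommand{\Hopt}{\hat{H}}

\begin{document}

\title{An Elementary Proof of Submodularity for Consensus Networks with Noise-Corrupted Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the choice of leaders in a consensus network in which noise acts on every agent. Mackin and Patterson proved that a suitable constant minus the total steady-state variance is a submodular function of the leader set, so that greedy leader selection is provably close to optimal. We give a short, self-contained proof of this theorem. It applies the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ once to obtain monotonicity and again to obtain submodularity. It needs no derivatives, integrals, series, eigenvalues, or rank-one update formulas. The argument also extends to strongly connected directed networks.
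\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etworks} of sensors, vehicles, and clocks often reach agreement by having each agent move toward the states of its neighbors. In a leader-follower network, a few agents, the \emph{leaders}, are also drawn toward a reference value. When the agents are disturbed by noise, their ability to hold this value is measured by the \emph{network coherence}, the sum of their steady-state variances. The \emph{leader selection problem} asks which $k$ agents should lead if this sum is to be as small as possible~\cite{PB10}.

Since there are too many candidate sets to enumerate, leaders are usually chosen greedily, and submodularity is the standard way to certify such a choice~\cite{NWF78}. Clark et al.~\cite{CBP14} established this property for leaders that are immune to noise. For \emph{noise-corrupted leaders}, Lin et al.~\cite{LFJ14} proposed greedy algorithms, and Mackin and Patterson~\cite{MP17} supplied the submodularity theorem that bounds their error. The proof in~\cite{MP17} interpolates between two leader sets, differentiates along the interpolation, and finds the sign of a difference of squared inverses from the Sherman--Morrison formula and the element-wise positivity of the inverses.

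Several other works prove this inequality or a close relative. Chen and Wei~\cite{CW18} treat Stieltjes matrices by expanding successive rank-one updates. Mai and Abed~\cite{MA18} use M-matrix theory to show that every entry of the inverse is non-increasing and supermodular, even for directed graphs. For two related centrality problems, Li et al.~\cite{LPSYZ18} and Shan et al.~\cite{SYZ18} combine the derivative of the inverse with its element-wise monotonicity. Earlier, Friedland and Gaubert~\cite{FG13} handled principal submatrices of M-matrices by expanding in closed walks. The shortest proofs we know for the noise-corrupted inequality are the recent ones of Itkin~\cite[App.~A]{I26} and Jain et al.~\cite[Sec.~3.1]{JST26}, which compute a mixed second derivative with respect to the leader gains.

In this note, we prove the theorem of~\cite{MP17} by comparing the four relevant matrices directly. The scalar case shows the idea. For $q,\delta>0$, the difference
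\[
\frac1q-\frac1{q+\delta}=\frac1q\cdot\delta\cdot\frac1{q+\delta}
\]
is positive, so $1/q$ is decreasing. Both outer factors on the right are therefore decreasing in $q$, and so the difference is decreasing too. This reasoning remains valid for matrices whose inverses have non-negative entries.

The matrix form of this identity is the classical resolvent identity. The use of element-wise signs for this problem is due to~\cite{MP17}, and the view of a marginal gain as a product of non-increasing factors appears, in infinitesimal form, in~\cite{LPSYZ18,SYZ18}. Our contribution is the observation that the finite identity already gives both monotonicity and submodularity, with no further computation.

Section~\ref{prelim.sec} fixes the model and definitions. Section~\ref{analysis.sec} contains the entire proof and compares it with earlier ones. Section~\ref{algorithms.sec} recovers the guarantees for the greedy algorithms, Section~\ref{numex.sec} works through a small example, and Section~\ref{conclusion.sec} concludes.

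\section{Preliminaries} \label{prelim.sec}

\subsection{System Model}

We use the model of~\cite{LFJ14,MP17}. Let $G=(V,E)$ be a connected, undirected graph on $n$ nodes, and let $\Ne_i$ be the set of neighbors of node $i$. The Laplacian $L$ of $G$ acts by
\[
(Lx)_i=\sum_{j\in\Ne_i}(x_i-x_j).
\]
Each node $i$ has a gain $\kappa_i>0$. For a leader set $S\subseteq V$, let $K_S$ be the diagonal matrix whose $(i,i)$ entry is $\kappa_i$ if $i\in S$ and $0$ otherwise, and put
\[
Q_S=L+K_S .
\]
The states obey $\dot x=-Q_Sx+w$, where $w$ is standard white noise. For $S\neq\emptyset$, the matrix $Q_S$ is invertible (Lemma~\ref{pos.lem} below), and we write $R_S=Q_S^{-1}$. The coherence is then~\cite{LFJ14}
\[
H(S)=\lim_{t\to\infty}\sum_{i\in V}\mathbf{E}\left[x_i(t)^2\right]=\tfrac12\tr R_S .
\]
Given a budget $1\le k\le n$, the goal is to minimize $H(S)$ over non-empty sets with $|S|\le k$. We write $\Hopt$ for the minimum.

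\subsection{Background}

\begin{definition}
A function $f:2^V\to\mathbf{R}$ is \emph{non-decreasing} if $f(S)\le f(T)$ whenever $S\subseteq T$. It is \emph{submodular} if
\begin{equation} \label{submod.eq}
f(A)+f(B)\ge f(A\cup B)+f(A\cap B)
\end{equation}
for all $A,B\subseteq V$.
\end{definition}

All inequalities between vectors or matrices in this note are \emph{element-wise}. Such inequalities are preserved by taking traces and by multiplying, on either side, by a non-negative matrix.

The next result is needed only for the algorithmic consequences in Section~\ref{algorithms.sec}.

\begin{theorem}[{\cite[Secs.~4 and~5]{NWF78}}] \label{nwf.thm}
Let $f$ be non-decreasing and submodular with $f(\emptyset)=0$, and let $\hat f=\max_{|S|\le k}f(S)$.
\begin{enumerate}
\item If $S$ is built from $\emptyset$ in $k$ steps, each adding an element that increases $f$ the most, then $f(S)\ge(1-1/e)\hat f$.
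\item If $|S|=k$ and no exchange of one element of $S$ for one outside $S$ increases $f$, then $f(S)\ge\frac{k}{2k-1}\hat f$.
\end{enumerate}
\end{theorem}

\section{Leader Selection and Submodularity} \label{analysis.sec}

Following~\cite{MP17}, let $C=2\max_{v\in V}\tr R_{\{v\}}$, and define
\begin{equation} \label{fdef.eq}
f(\emptyset)=0,\qquad f(S)=C-\tr R_S\quad\text{for } S\neq\emptyset .
\end{equation}
We show that $f$ is non-decreasing and submodular. We start from a textbook property of M-matrices~\cite{BP94}, and include its usual proof by the minimum principle.

\begin{lemma} \label{pos.lem}
If $S\neq\emptyset$, then $Q_S$ is invertible and $R_S\ge0$.
\end{lemma}
\begin{IEEEproof}
Suppose that $Q_Sx\ge0$ and that the least entry of $x$ is negative. At any node $i$ attaining this minimum, no term on the right of
\[
0\le(Q_Sx)_i=\sum_{j\in\Ne_i}(x_i-x_j)+(K_S)_{ii}\,x_i
\]
is positive, so all of them vanish. Thus $i\notin S$, and every neighbor of $i$ also attains the minimum. As $G$ is connected, this forces $S=\emptyset$, a contradiction.

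Hence $Q_Sx\ge0$ implies $x\ge0$. Applied to $\pm x$ with $Q_Sx=0$, this shows that $Q_S$ is invertible. Applied to the columns of $R_S$, it shows that $R_S\ge0$.
\end{IEEEproof}

\begin{proposition} \label{mono.prop}
If $\emptyset\neq S\subseteq T$, then
\begin{equation} \label{key.eq}
R_S-R_T=R_S\,K_{T\setminus S}\,R_T\ \ge\ 0 .
\end{equation}
In particular, $f$ is non-decreasing, and $C/2\le f(S)\le C$ for all $S\neq\emptyset$.
\end{proposition}
\begin{IEEEproof}
We have $R_S-R_T=R_S(Q_T-Q_S)R_T$ and $Q_T-Q_S=K_{T\setminus S}$. All three factors are non-negative, which gives (\ref{key.eq}). Taking traces gives $f(S)\le f(T)$. It also gives $0\le\tr R_S\le\tr R_{\{v\}}\le C/2$ for any $v\in S$, so that $f(\emptyset)\le C/2\le f(S)\le C$.
\end{IEEEproof}

\begin{theorem}[{\cite[Thm.~2]{MP17}}] \label{submod.thm}
The function $f$ in (\ref{fdef.eq}) is submodular.
\end{theorem}
\begin{IEEEproof}
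Suppose first that $A\cap B\neq\emptyset$. By (\ref{key.eq}), we have $R_{A\cap B}\ge R_B$ and $R_A\ge R_{A\cup B}$. The same nodes, $A\setminus B$, are added in passing from $A\cap B$ to $A$ and from $B$ to $A\cup B$. So, by (\ref{key.eq}) again, and since all factors are non-negative,
\begin{equation} \label{main.eq}
\begin{aligned}
R_{A\cap B}-R_A&=R_{A\cap B}\,K_{A\setminus B}\,R_A\\
&\ge R_B\,K_{A\setminus B}\,R_{A\cup B}=R_B-R_{A\cup B}.
\end{aligned}
\end{equation}
Taking traces gives (\ref{submod.eq}).

If $A$ and $B$ are disjoint and non-empty, then $f(A)+f(B)\ge C\ge f(A\cup B)+f(\emptyset)$ by Proposition~\ref{mono.prop}. If one of them is empty, then (\ref{submod.eq}) is an equality.
\end{IEEEproof}

\subsection*{A note on earlier proofs.}

The proofs in~\cite{MP17,CW18,I26,JST26} also rest on the sign of $R_S$, and the value of $f$ at the empty set needs separate attention in any of them. They differ from ours in the passage from $R_S\ge0$ to the four-set inequality.

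The Sherman--Morrison formula, used in~\cite{MP17,CW18}, describes the effect of a new leader $a$ through the old inverse alone:
\[
R_S-R_{S\cup\{a\}}=\frac{R_S\,K_{\{a\}}\,R_S}{1+\kappa_a(R_S)_{aa}} .
\]
The numerator and the denominator both shrink as $S$ grows, and further work is needed to decide which prevails. Identity (\ref{key.eq}) keeps the old inverse on one side and the new inverse on the other. It has no denominator, so this question never arises.

The proofs in~\cite{I26,JST26} avoid the denominator by letting the gains vary continuously. In~\cite{JST26}, the sign of $R=(Q+\operatorname{diag}(d))^{-1}$ is obtained from an eigenvalue bound and a Neumann series. Two differentiations give $\partial^2R_{ii}/\partial d_j\partial d_l=2R_{ij}R_{jl}R_{li}$, and integration leads back to finite increments. The rule for differentiating an inverse is itself a limit of the resolvent identity. Using the identity before the limit is taken removes the continuous extension, both differentiations, and the integration. Also, since (\ref{key.eq}) adds any number of leaders at once, there is no need to reduce (\ref{submod.eq}) to increments by a single node.

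\subsection*{A note on directed graphs.}

Mackin and Patterson~\cite{MP17} left directed networks for future work. The proof above does not use symmetry, and so it reaches this case as well. Let $G$ be strongly connected, with $(Lx)_i=\sum_{j\in\Ne_i}a_{ij}(x_i-x_j)$ for weights $a_{ij}>0$, and let $S\neq\emptyset$. Lemma~\ref{pos.lem} holds with the same proof. The Gershgorin discs of $Q_S$ lie in $\{\operatorname{Re}z>0\}\cup\{0\}$ and $Q_S$ is invertible, so the system is stable. Its steady-state covariance $P$ solves $Q_SP+PQ_S^T=I$. With $u=\operatorname{vec}(I)$, this equation reads
\[
M_S\operatorname{vec}(P)=u,\qquad M_S=I\otimes Q_S+Q_S\otimes I .
\]

The matrix $M_S$ is a non-zero, non-negative diagonal matrix plus the Laplacian of the Cartesian product of $G$ with itself, which is strongly connected. Lemma~\ref{pos.lem} thus gives $M_S^{-1}\ge0$. For $S\subseteq T$, the difference $M_T-M_S$ is non-negative and depends only on $T\setminus S$. Hence (\ref{key.eq}) and (\ref{main.eq}) hold with $M_S^{-1}$ in place of $R_S$ and this difference in place of $K_{T\setminus S}$. Finally, $H(S)=\tr P=u^TM_S^{-1}u$ with $u\ge0$. So $f$ remains non-decreasing and submodular when $\tr R_S$ is replaced by $2H(S)$ in the definitions of $C$ and $f$.

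\section{Algorithms} \label{algorithms.sec}

For completeness, we recover the two guarantees that~\cite{MP17} draws from Theorem~\ref{submod.thm}, by the same deduction.

\subsection{Algorithm Descriptions}

The \emph{Greedy Algorithm} starts with no leaders and repeatedly adds the node that yields the smallest value of $H$. It halts once it has $k$ leaders, or sooner if no addition lowers $H$. The \emph{Swap Algorithm} starts from any $k$ leaders and exchanges one leader with one follower for as long as some exchange lowers $H$.

\subsection{Performance Bounds}

\begin{theorem}[{\cite[Thms.~3 and~4]{MP17}}]
Let $S_g$ and $S_s$ be the outputs of the Greedy and Swap Algorithms. If $|S_g|<k$, then $H(S_g)=\Hopt$. If $|S_g|=k$, then
\[
H(S_g)\le\left(1-\frac1e\right)\Hopt+\frac1e\cdot\frac C2 .
\]
In addition,
\[
H(S_s)\le\frac{k}{2k-1}\,\Hopt+\frac{k-1}{2k-1}\cdot\frac C2 .
\]
\end{theorem}
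\begin{IEEEproof}
On non-empty sets $f=C-2H$, so lowering $H$ is the same as raising $f$. If $|S_g|<k$, then no single node increases $f(S_g)$. Submodularity then gives $f(V)\le f(S_g)$, and $S_g$ is optimal because $f$ is non-decreasing. For the two bounds, note that $f(S)\ge\alpha\hat f$ is equivalent to $H(S)\le\alpha\Hopt+(1-\alpha)C/2$, and apply Theorem~\ref{nwf.thm}.
\end{IEEEproof}

\section{Numerical Example} \label{numex.sec}

Let $G$ be the path on nodes $1,2,3$, with all gains equal to $1$, and take $A=\{1,2\}$ and $B=\{2,3\}$. The traces of $R_{A\cap B}$, $R_A$, $R_B$, and $R_{A\cup B}$ are $5$, $3$, $3$, and $7/4$. Since $A\setminus B=\{1\}$, each side of (\ref{main.eq}) is the first column of one inverse times the first row of another:
\begin{align*}
R_{A\cap B}-R_A&=(2,1,1)^T\cdot\tfrac13(2,1,1),\\
R_B-R_{A\cup B}&=\tfrac13(5,2,1)^T\cdot\tfrac18(5,2,1).
\end{align*}
Each factor in the first line dominates the one below it. Accordingly, making node $1$ a leader lowers the trace by $2$ in the first case and by only $5/4$ in the second. The difference of the two lines is
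\[
\frac1{24}\begin{pmatrix}7&6&11\\6&4&6\\11&6&7\end{pmatrix}.
\]
Its entries are positive, but its leading $2\times2$ minor is negative. Thus (\ref{main.eq}) would be false if read in the positive semidefinite order.

\section{Conclusion} \label{conclusion.sec}

We have given an elementary proof of the Mackin--Patterson theorem on noise-corrupted leaders, for arbitrary positive gains and with the original constant $C$. A minimum principle shows that the inverses are non-negative, and one identity then yields both monotonicity and submodularity. Because symmetry plays no part, the same conclusions hold for the coherence of strongly connected directed networks.

\begin{thebibliography}{13}

\bibitem{PB10}
S.~Patterson and B.~Bamieh, ``Leader selection for optimal network coherence,'' in \emph{Proc. 49th IEEE Conf. Decision and Control}, 2010.

\bibitem{NWF78}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Math. Program.}, vol.~14, pp. 265--294, 1978.

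\bibitem{CBP14}
A.~Clark, L.~Bushnell, and R.~Poovendran, ``A supermodular optimization framework for leader selection under link noise in linear multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014. arXiv:1208.0946.

\bibitem{LFJ14}
F.~Lin, M.~Fardad, and M.~R. Jovanovi\'c, ``Algorithms for leader selection in stochastically forced consensus networks,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014. arXiv:1302.0450.

\bibitem{MP17}
E.~Mackin and S.~Patterson, ``Submodular optimization for consensus networks with noise-corrupted leaders,'' arXiv:1712.08212, 2017.

\bibitem{CW18}
P.-Y. Chen and D.~Wei, ``On the supermodularity of active graph-based semi-supervised learning with Stieltjes matrix regularization,'' in \emph{Proc. IEEE ICASSP}, 2018, pp. 2801--2805. arXiv:1804.03273.

\bibitem{MA18}
V.~S. Mai and E.~H. Abed, ``Optimizing leader influence in networks through selection of direct followers,'' arXiv:1806.07070, 2018.

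\bibitem{LPSYZ18}
H.~Li, R.~Peng, L.~Shan, Y.~Yi, and Z.~Zhang, ``Current flow group closeness centrality for complex networks,'' arXiv:1802.02556, 2018.

\bibitem{SYZ18}
L.~Shan, Y.~Yi, and Z.~Zhang, ``Improving information centrality of a node in complex networks by adding edges,'' arXiv:1804.06540, 2018.

\bibitem{FG13}
S.~Friedland and S.~Gaubert, ``Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications,'' \emph{Linear Algebra Appl.}, vol. 438, no.~10, pp. 3872--3884, 2013.

\bibitem{I26}
I.~Itkin, ``How much does correctness cost? Budgeted placement of strong correctors in a weak multi-agent swarm,'' arXiv:2607.09765, 2026.

\bibitem{JST26}
S.~Jain, A.~Seth, and Y.~Tomar, ``Signed precision graphs and diminishing returns of Gaussian measurements,'' arXiv:2612.10331, 2026.

\bibitem{BP94}
A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. Philadelphia, PA: SIAM, 1994.

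\end{thebibliography}

\end{document}
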